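\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Lg}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Convergence of a Market Mechanism with Non-Price-Taking Agents:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper gives a short, elementary proof of a corrected form of Kakhbod's convergence theorem for the allocation of divisible goods. The correction is necessary. When agents optimize demands and prices jointly, as originally prescribed, the theorem fails in every market that has a scarce good. When they optimize the two separately, under the same taxes, the demands converge to the optimal allocation and the averaged prices approach the set of clearing prices. This requires strictly concave utilities, nonzero initial prices and an adequate price ceiling, and none of the three can be dropped.
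\end{abstract}

\section{Introduction}

\subsection{Motivation and Challenges}

Suppose that agents with private utilities must share several goods in limited supply, with no auctioneer to quote prices. Kakhbod \cite{K} proposed that each agent repeatedly announce a demand and a price for each good, and be charged at a running average of the prices announced by the others. The main result of that paper \cite[Theorem 4]{K} asserts that the averaged prices converge to the Lagrange multipliers of the welfare problem and that the demands converge to its solution.

The argument in \cite{K} uses four lemmas, a corollary and a variational inequality from a book of Lions. It is not valid. The proof of its Lemma 8 needs the same sequence $\kappa^{(n)}$ to tend both to infinity and to zero. The proof of its Lemma 7 sums over time while treating the payoff $\Upsilon_i$, which changes in every round, as a fixed function. We know of no other proof or correction of the theorem.

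Several lines of work are close to ours. A related averaging scheme appears in \cite{ST}. A similar tax is used for a static game in \cite{KT}; the correction \cite{KTc} concerns the differentiability of that tax and does not treat dynamics. Different mechanisms with learning guarantees are designed in \cite{SA}. Viewing price adjustment as descent on a dual function is classical; see, for example, \cite{LL}. Nesterov and Shikhman \cite{NS15,NS18} analyze methods that take subgradients at a running average, and apply them to resource allocation. Cutkosky \cite[Theorem 1]{C} reduces the convergence of such methods to a regret bound by a telescoping inequality. The last step of our proof is that inequality, which we derive again in a few lines. The use of a uniformly continuous gradient in place of a Lipschitz one is familiar from the Frank--Wolfe method \cite{Xu}.

These results do not cover the mechanism of \cite{K}. In it, each agent adjusts its price with its own step size, which depends on the past bids of the others and may grow without bound. The challenge is to show that the agents nevertheless come to face the same prices.

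\subsection{Contribution of the paper}

\textit{We do not prove \cite[Theorem 4]{K} as printed, because it is false. We establish the following.}
\begin{enumerate}
\item \textit{With joint optimization of demands and prices, the asserted convergence fails whenever some multiplier is positive, for all parameters and all initial messages (Theorem \ref{false}).}
\item \textit{With separate optimization, convergence holds for every network and every admissible sequence of weights, under three hypotheses (Theorem \ref{main}). The proof consists of two scalar estimates and one convexity inequality, and uses no outside result beyond elementary analysis.}
\item \textit{Each hypothesis is needed, and so is the one exception in the conclusion (Proposition \ref{sharp}).}
\end{enumerate}
Budget balance and individual rationality are separate claims of \cite{K}. We neither use nor examine them.

\subsection{Organization of the paper}

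Section \ref{model} sets up the market and Section \ref{mech} describes the mechanism. Section \ref{prop} states the results, and Section \ref{con} concludes. The proofs are in the Appendix.

\section{Model and Objectives}\label{model}

\subsection{General Model}

Let $\A$ be a finite set of agents and $\Lg$ a finite set of goods. Good $l$ has capacity $c_l>0$; a good of capacity zero cannot be demanded and may be deleted. Agent $i$ may request the goods in $\Lg_i\subseteq\Lg$. We put $\A_l=\{i:l\in\Lg_i\}$ and assume, as in \cite{K}, that $|\A_l|\ge3$. The utility $U_i$ of the demand $x_i=(x_{i,l})_{l\in\Lg_i}$ is concave and differentiable on the nonnegative orthant. Write
\[
U(x)=\sum_{i\in\A}U_i(x_i),\qquad
E_l(x)=\sum_{i\in\A_l}x_{i,l}-c_l,\qquad
X=\{x:0\le x_{i,l}\le c_l\ \text{for all } i,l\}.
\]
The centralized problem \textbf{Max1} is to maximize $U(x)$ subject to $x\ge0$ and $E(x)\le0$. The taxes in its original formulation sum to zero and drop out.

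Let $x^*$ be a solution, and set $\lambda_l=\max\{0,\max_{i\in\A_l}\partial_lU_i(x_i^*)\}$. Welfare cannot be raised by discarding a little of a good, by moving it between two agents, or by handing out unused supply. Hence
\begin{equation}\label{kkt}
\partial_lU_i(x_i^*)=\lambda_l\ \text{ whenever } x_{i,l}^*>0,\qquad \lambda_lE_l(x^*)=0 .
\end{equation}
Thus $\lambda$ is the Lagrange multiplier of \textbf{Max1}. We call good $l$ \emph{scarce} if $\lambda_l>0$.

Define the dual function
\[
D(v)=\max_{x\in X}\{U(x)-v\cdot E(x)\},\qquad v\in\mathbb{R}^{\Lg}.
\]
For $v\ge0$ we have $D(v)\ge U(x^*)-v\cdot E(x^*)\ge U(x^*)$. We call $v\ge0$ a \emph{clearing price} if $D(v)=U(x^*)$. Equivalently, $x^*$ attains the maximum in $D(v)$ and $v_lE_l(x^*)=0$ for all $l$. The clearing prices are therefore the multipliers of \textbf{Max1} when it is posed on the box $X$. By \eqref{kkt} and concavity, $\lambda$ is one of them.

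\subsection{The decentralized problem and the Objective}

Each agent knows only its own utility and hears all messages. The mechanism produces demands $x^{(n)}$ and averaged prices $w_{i,l}^{(n)}$. The objective, and the assertion of \cite[Theorem 4]{K}, is:
\begin{itemize}
\item[(P1)] $x^{(n)}\to x^*$;
\item[(P2)] $w_{i,l}^{(n)}\to\lambda_l$ for every $l\in\Lg$ and $i\in\A_l$.
\end{itemize}

\section{The mechanism for allocating divisible goods}\label{mech}

\subsection{The components of the mechanism}

Fix $M>0$, $\gamma>0$ and positive weights $\theta_n$ decreasing to $0$, with $\kappa_n:=\theta_1+\dots+\theta_n\to\infty$. In round $n$, agent $i$ announces $x_{i,l}^{(n)}\in[0,c_l]$ and $p_{i,l}^{(n)}\in[0,M]$ for each $l\in\Lg_i$. Its averaged price is
\[
w_{i,l}^{(n)}=\frac1{\kappa_n}\sum_{k=1}^n\theta_kp_{i,l}^{(k)} .
\]
For any family $(a_{j,l})_{j\in\A_l}$, we write $\bar a_l$ for its mean and $a_{-i,l}$ for its mean over $j\ne i$.

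Up to terms that its new message $(x_i,p_i)$ does not affect, the payoff of agent $i$ after round $n$ is \cite[Eqs.\ (15), (16)]{K}
\begin{align}
V_i^{(n)}(x_i,p_i)=U_i(x_i)-\sum_{l\in\Lg_i}\bigg[&w_{-i,l}^{(n)}x_{i,l}+\frac{(p_{i,l}-\bar p_l^{(n)})^2}{\kappa_n}\nonumber\\
&-\frac{w_{-i,l}^{(n)}}{\gamma}\big(p_{i,l}-p_{-i,l}^{(n)}\big)\Big(x_{i,l}+\sum_{j\in\A_l\setminus\{i\}}x_{j,l}^{(n)}-c_l\Big)\bigg].\label{pay}
\end{align}
We call the second line the \emph{cross term}.\footnote{We correct two evident misprints. Eq.\ (8) of \cite{K} has $w_{i,l}$ for $w_{j,l}$ in the sum over $j\ne i$. Eq.\ (15) has $U_i(x_i^{(n)})$ for $U_i(x_i)$, which would make the messages independent of the utilities.}

\subsection{The dynamic of the mechanism}

The first messages are arbitrary and feasible. The rule stated in \cite{K} is the \emph{joint rule}
\[
(x_i^{(n+1)},p_i^{(n+1)})\in\arg\max_{x_i,p_i}V_i^{(n)}(x_i,p_i).
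\]
In the \emph{separate rule}, each half of the message is optimized with the other half held at its current value:
\begin{equation}\label{sep}
p_i^{(n+1)}\in\arg\max_{p_i}V_i^{(n)}(x_i^{(n)},p_i),\qquad
x_i^{(n+1)}\in\arg\max_{x_i}V_i^{(n)}(x_i,p_i^{(n)}).
\end{equation}
The price step in \eqref{sep} is the one that the appendix of \cite{K} actually studies, since it begins by freezing the demands at $x^{(n)}$. That appendix treats the demands only through a first-order condition in the limit. The demand step in \eqref{sep} is our completion of the rule.

\subsection{Interpretation of the mechanism}

Let $\Pi$ be the projection onto $[0,M]$. Maximizing the quadratic in the price step gives
\begin{equation}\label{price}
p_{i,l}^{(n+1)}=\Pi\Big(\bar p_l^{(n)}+\frac{\kappa_nw_{-i,l}^{(n)}}{2\gamma}\,E_l(x^{(n)})\Big).
\end{equation}
So all agents start from the mean price and move in the direction of excess demand, with different step sizes. The demand step says that $x^{(n+1)}$ maximizes $U(x)-q^{(n)}\cdot x$ over $X$, where the \emph{effective prices} are
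\begin{equation}\label{eff}
q_{i,l}^{(n)}=w_{-i,l}^{(n)}\Big(1-\frac{p_{i,l}^{(n)}-p_{-i,l}^{(n)}}{\gamma}\Big).
\end{equation}

\section{Properties of the mechanism}\label{prop}

We first rule out the joint rule, then state convergence for the separate rule, and finally show that its hypotheses are needed.

Under the joint rule, the cross term pays an agent for lowering its bid and its demand together. Near the optimum this payment is of first order in the reduction of demand, and the loss of surplus is of smaller order.

\begin{theorem}\label{false}
Suppose that some good is scarce. Then no run of the joint rule satisfies both (P1) and (P2), whatever $M$, $\gamma$, $(\theta_n)$ and the first messages may be.
\end{theorem}

For instance, let four agents with $U_i(x)=x-x^2/2$ share one unit of one good. Then $x_i^*=1/4$ and $\lambda=3/4$, so this market is a counterexample to \cite[Theorem 4]{K}.

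For the separate rule we use three hypotheses.
\begin{itemize}
\item[(H1)] Every $U_i$ is strictly concave.
\item[(H2)] Every good receives at least one positive first bid, that is, $\bar p_l^{(1)}>0$.
\item[(H3)] $\lambda_l\le M$ for every $l$.
\end{itemize}
Hypothesis (H1) is also invoked in the proof in \cite{K}, although the model there assumes only concavity.

\begin{theorem}\label{main}
Assume (H1)--(H3). Under the separate rule:
\begin{enumerate}
\item[(a)] $x^{(n)}\to x^*$;
\item[(b)] $w_{i,l}^{(n)}-\bar w_l^{(n)}\to0$ for all $l$ and $i\in\A_l$, and every limit point of $\bar w^{(n)}$ is a clearing price;
\item[(c)] $w_{i,l}^{(n)}\to\lambda_l$ for all $i\in\A_l$, unless $x^*$ gives the entire capacity of good $l$ to a single agent.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{sharp}
Theorem \ref{main} becomes false if any one of (H1)--(H3), or the exception in (c), is removed.
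\end{proposition}

\begin{remark}
Joint optimization can be kept at the cost of one change in the payoff: replace $x_{i,l}$ by $x_{i,l}^{(n)}$ in the cross term of \eqref{pay}. The maximization then splits into \eqref{price} and a demand step with $q_{i,l}^{(n)}=w_{-i,l}^{(n)}$. Theorem \ref{main} holds for this rule with the same proof.
\end{remark}

\begin{remark}
In \cite{K} the limit is also described as a stationary profile, meaning that no agent gains by deviating. Let $\mu$ be a clearing price, let the demands be $x^*$, and let all bids and averaged prices equal $\mu$. If an agent changes only its demands or only its bids, the cross term stays zero, so the agent does not gain. Against joint deviations the claim fails: if $\mu_l=\lambda_l>0$, the deviation in the proof of Theorem \ref{false} is profitable once $\kappa_n$ is large. We do not assert that the unaveraged bids $p^{(n)}$ converge.
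\end{remark}

\section{Conclusion}\label{con}

We have shown that (i) the convergence theorem of \cite{K} fails for joint optimization in every market with a scarce good; (ii) with the same taxes and separate optimization, a short argument gives convergence to the optimal allocation and to the set of clearing prices; and (iii) the hypotheses of this result cannot be dropped.

\appendix

\begin{proof}[\textbf{Proof of Theorem \ref{false}}]
Suppose that (P1) and (P2) hold, and let $\lambda_l>0$. By \eqref{kkt}, $E_l(x^*)=0$, so some agent $i$ has $x_{i,l}^*>0$ and $\partial_lU_i(x_i^*)=\lambda_l$. Moreover,
\[
\varepsilon_n:=x_{i,l}^{(n+1)}+\sum_{j\in\A_l\setminus\{i\}}x_{j,l}^{(n)}-c_l\longrightarrow0 .
\]
The weighted averages of $p_{-i,l}^{(n)}$ tend to $\lambda_l$, and $\kappa_n\to\infty$. Hence $p_{-i,l}^{(n)}\ge\lambda_l/2$ for infinitely many $n$. We consider only such $n$.

Fix $0<\tau<x_{i,l}^*$, and let $e_l$ be the $l$th unit vector. For large $n$, agent $i$ may alter $(x_i^{(n+1)},p_i^{(n+1)})$ by demanding $\tau$ less of good $l$ and bidding $0$ for it. By \eqref{pay}, its payoff changes by
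\[
U_i(x_i^{(n+1)}-\tau e_l)-U_i(x_i^{(n+1)})+w_{-i,l}^{(n)}\tau
+\frac{w_{-i,l}^{(n)}}{\gamma}\big(p_{-i,l}^{(n)}\tau-p_{i,l}^{(n+1)}\varepsilon_n\big)+O(1/\kappa_n).
\]
This is at most $0$, because the unaltered message is a maximizer. Letting $n\to\infty$ gives
\[
U_i(x_i^*-\tau e_l)-U_i(x_i^*)+\lambda_l\tau+\frac{\lambda_l^2\tau}{2\gamma}\le0 .
\]
Divide by $\tau$ and let $\tau\to0$. We get $\lambda_l^2/(2\gamma)\le0$, a contradiction.

The tax in \cite[Eq.\ (2)]{K} also contains a penalty for exceeding capacity, which the update rule there omits. Restoring it does not affect this argument, since the altered message has excess demand $\varepsilon_n-\tau<0$ for good $l$ and incurs no penalty on it.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
We begin with two estimates for a single good, whose index $l$ we suppress. The letter $C$ denotes constants independent of $n$. Put
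\[
s_i^{(n)}=\kappa_nw_i^{(n)}=\sum_{k\le n}\theta_kp_i^{(k)},\qquad
S_n=\kappa_n\bar w^{(n)}=\sum_{k\le n}\theta_k\bar p^{(k)},\qquad
z_n=\frac{E_l(x^{(n)})}{2\gamma}.
\]
The sequence $z_n$ is bounded, and \eqref{price} reads
\[
p_i^{(n+1)}=\Pi\big(\bar p^{(n)}+s_{-i}^{(n)}z_n\big).
\]
By (H2), $0<S_1\le S_n\le M\kappa_n$. Consequently $S_{n+1}\le S_n+\theta_1M\le CS_n$.

\begin{lemma}\label{agree}
For all $i,j\in\A_l$, we have $|s_i^{(n)}-s_j^{(n)}|\le CS_n^{2/3}$ and $|p_i^{(n)}-p_j^{(n)}|\le CS_n^{-1/3}$.
\end{lemma}

\begin{proof}
Let $\delta_n=s_i^{(n)}-s_j^{(n)}$. We claim that
\begin{equation}\label{gap}
p_i^{(n+1)}-p_j^{(n+1)}=\frac{2r_n}{3S_n}\,\delta_n\qquad\text{for some } r_n\in[-M,\bar p^{(n)}].
\end{equation}
The claim is symmetric in $i$ and $j$, so to prove it we may suppose $\delta_n\ge0$. Then $\sum_{k\ne j}s_k^{(n)}\ge\frac12\sum_ks_k^{(n)}\ge\frac32S_n$, since $|\A_l|\ge3$. The ratio $\rho=s_{-i}^{(n)}/s_{-j}^{(n)}\in[0,1]$ therefore satisfies
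\[
1-\rho=\frac{\delta_n}{\sum_{k\ne j}s_k^{(n)}}\le\frac{2\delta_n}{3S_n}.
\]
Agent $k$ moves from $\bar p^{(n)}$ by the distance $d_k=\min\{s_{-k}^{(n)}|z_n|,R\}$. If $z_n<0$, all agents move down and $R=\bar p^{(n)}$. Otherwise all move up and $R=M-\bar p^{(n)}$. Since $\rho d_j\le d_i\le d_j\le R$, we have $0\le d_j-d_i\le(1-\rho)R$. The left side of \eqref{gap} is $d_j-d_i$ in the first case and $d_i-d_j$ in the second. This proves the claim.

By \eqref{gap},
\[
\delta_{n+1}=\Big(1+\frac{2\theta_{n+1}r_n}{3S_n}\Big)\delta_n .
\]
The factor is nonnegative for large $n$, because $\theta_n\to0$. Also $\theta_{n+1}r_n\le\theta_n\bar p^{(n)}=S_n-S_{n-1}$. Convexity gives $1+\frac23(1-u)\le u^{-2/3}$ for $u>0$, so the factor is at most $(S_n/S_{n-1})^{2/3}$. Thus $|\delta_n|/S_{n-1}^{2/3}$ is eventually nonincreasing, which gives the first bound. The second follows from the first, \eqref{gap} and $S_{n+1}\le CS_n$.
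\end{proof}

\begin{lemma}\label{regret}
For all $N$, we have $\sum_{n<N}\theta_{n+1}E_l(x^{(n)})\big(\lambda_l-\bar p^{(n+1)}\big)\le C\kappa_N^{2/3}$.
\end{lemma}

\begin{proof}
Write $b=\bar p^{(n)}$, $p_i=p_i^{(n+1)}$ and $\bar p=\bar p^{(n+1)}$. By (H3), $\lambda_l\in[0,M]$. Since $p_i$ is a projection onto this interval, $(b+s_{-i}^{(n)}z_n-p_i)(\lambda_l-p_i)\le0$. Hence
\[
s_{-i}^{(n)}z_n(\lambda_l-p_i)\le(p_i-b)(\lambda_l-p_i)\le(\lambda_l+b)p_i\le2Mp_i .
\]
Average over $i$. The mean of the $s_{-i}^{(n)}$ is $S_n$, so Lemma \ref{agree} gives
\[
S_nz_n(\lambda_l-\bar p)\le2M\bar p+\frac{z_n}{|\A_l|}\sum_{i\in\A_l}\big(s_{-i}^{(n)}-S_n\big)p_i\le CS_n^{2/3}\,\bar p .
\]
Now $\theta_{n+1}\bar p=S_{n+1}-S_n$ and $S_{n+1}\le CS_n$. The sum in the lemma is therefore at most
\[
C\sum_{n<N}\frac{S_{n+1}-S_n}{S_{n+1}^{1/3}}\le C\int_0^{M\kappa_N}u^{-1/3}\,du\le C\kappa_N^{2/3}.\qedhere
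\]
\end{proof}

We return to all goods. By (H1), $U(x)-q\cdot x$ has a unique maximizer $\xi(q)$ on $X$ for every $q=(q_{i,l})$. The map $\xi$ is continuous: $X$ is compact, and if $q_k\to q$ then every limit point of $\xi(q_k)$ is a maximizer for $q$. For $v\in\mathbb{R}^{\Lg}$, write $\xi(v)$ for the value at $q_{i,l}=v_l$. This point attains the maximum in $D(v)$ and is a competitor in $D(u)$. So $D$ is continuous and
\begin{equation}\label{sub}
D(v)-D(u)\le E(\xi(v))\cdot(u-v)\qquad\text{for all } u,v.
\end{equation}

Lemma \ref{agree} and \eqref{eff}, together with $s_{-i}^{(n)}\le\frac32S_n$ and $S_n\le M\kappa_n$, give
\begin{equation}\label{cons}
|w_{i,l}^{(n)}-\bar w_l^{(n)}|+|q_{i,l}^{(n)}-\bar w_l^{(n)}|\le CS_n^{2/3}/\kappa_n\le C\kappa_n^{-1/3}\longrightarrow0 .
\end{equation}
Also $|\bar w_l^{(n+1)}-\bar w_l^{(n)}|\le M\theta_{n+1}/\kappa_{n+1}\to0$. Since $x^{(n)}=\xi(q^{(n-1)})$ for $n\ge2$, and $\xi$ is uniformly continuous on bounded sets,
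\begin{equation}\label{track}
x^{(n)}-\xi(\bar w^{(n+1)})\longrightarrow0 .
\end{equation}

Let $G_n=D(\bar w^{(n)})-D(\lambda)\ge0$. Apply \eqref{sub} at $v=\bar w^{(n+1)}$ twice, with $u=\bar w^{(n)}$ and weight $\kappa_n$, and with $u=\lambda$ and weight $\theta_{n+1}$. Add the two inequalities and use $\kappa_{n+1}\bar w^{(n+1)}=\kappa_n\bar w^{(n)}+\theta_{n+1}\bar p^{(n+1)}$. This gives the inequality of \cite{C},
\begin{align*}
\kappa_{n+1}G_{n+1}-\kappa_nG_n&\le\theta_{n+1}E\big(\xi(\bar w^{(n+1)})\big)\cdot\big(\lambda-\bar p^{(n+1)}\big)\\
&=\theta_{n+1}E(x^{(n)})\cdot\big(\lambda-\bar p^{(n+1)}\big)+o(\theta_{n+1}),
\end{align*}
where the second line uses \eqref{track}. Sum over $n<N$ and apply Lemma \ref{regret} to each good. Since $\kappa_N\to\infty$,
\[
\kappa_NG_N\le\kappa_1G_1+C\kappa_N^{2/3}+o(\kappa_N).
\]
Hence $G_N\to0$.

Every limit point $\mu$ of the bounded sequence $\bar w^{(n)}$ thus satisfies $D(\mu)=D(\lambda)=U(x^*)$, and so is a clearing price. With \eqref{cons}, this proves (b).

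Each such $\mu$ has $\xi(\mu)=x^*$. Hence $\xi(\bar w^{(n)})\to x^*$, and \eqref{track} proves (a).

Finally, suppose that no agent receives the entire capacity of good $l$. If $E_l(x^*)<0$, then $\mu_l=0=\lambda_l$. Otherwise $0<x_{i,l}^*<c_l$ for some $i$, and the first-order condition for $x^*=\xi(\mu)$ gives $\mu_l=\partial_lU_i(x_i^*)=\lambda_l$. This holds for every limit point $\mu$, so (c) follows from (b).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{sharp}}]
In each example four agents share one unit of one good, and $M=4$ unless stated otherwise.

\emph{Without (H1).} Let $U_i(x)=x$, let the first bids be equal and positive, and break ties in favor of demand $0$. By \eqref{price} the bids stay equal. From round $2$ on, the total demand is therefore $0$ or $4$, whereas every optimal allocation has total $1$.

\emph{Without (H2).} Let $U_i(x)=x-x^2/2$ and let all first bids be $0$. By \eqref{price} the bids stay $0$. Every agent demands $1$ from round $2$ on, whereas $x_i^*=1/4$.

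\emph{Without (H3).} Take the same utilities, positive first bids and $M=1/2$. Then $w_i^{(n)}\le1/2<3/4=\lambda$ for all $n$.

\emph{Without the exception in (c).} Let $U_1(x)=4x-x^2/2$ and $U_i(x)=x-x^2/2$ for $i>1$. Then $x^*=(1,0,0,0)$ and $\lambda=3$. Start at $x^*$ with all bids equal to $2$. By \eqref{price} and \eqref{eff} no message ever changes, so $w_i^{(n)}=2\ne\lambda$ for all $n$.
\end{proof}

\end{document}
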